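# Provable Clique Decomposition of Dense Multipartite Graphs via Clipped Residual Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delete edges from a complete $r$-partite graph with classes of size $n$, so that every vertex loses at most $z$ neighbors in each other class. How large can $z$ be if, subject to the necessary divisibility condition, the remaining edges must split into copies of $K_r$? The conjectured order is $n/r$, while the best general bound known to us is $n/(10^6r^3)$. We prove the conjectured order: $z\le n/(1000r)$ gives a fractional decomposition for every $n$, and an exact one for large $n$. This also determines, up to an absolute constant, the density below which partial mutually orthogonal Latin squares of large order can always be completed. The proof shares its corruption model with inductive robust PCA. We treat the deleted edges as a corruption that is sparse in every row and column, and show that its indirect effect is small in every entry.

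## 1 INTRODUCTION

A *$K_r$-decomposition* of a graph $G$ is a partition of its edges into $r$-cliques. Its linear relaxation, a *fractional $K_r$-decomposition*, assigns weights $\omega(K)\ge0$ to the $r$-cliques so that
$$\sum_{K\ni e}\omega(K)=1\qquad\text{for every edge } e.\tag{1}$$

Let $r\ge 3$, and let $G$ be $r$-partite with classes $V_1,\dots,V_r$ of size $n$. Every $r$-clique meets every class. Hence (1) forces each vertex $x$ to have the same number $d(x)$ of neighbors in each class other than its own. Such a graph is called *divisible*. We call $z=n-\min_x d(x)$ its *deficiency*.

Barber, Kühn, Lo, Osthus and Taylor [2] conjectured that, for large $n$, every divisible graph with $z\le n/(r+1)$ has a $K_r$-decomposition. We prove this up to an absolute constant factor in $z$.

**Table 1.** Deficiencies that guarantee a fractional decomposition. In the non-partite rows, $n$ is the number of vertices and $n-z$ is the minimum degree.

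| Work | Partite | Cliques | Approach | Deficiency |
|---|---|---|---|---|
| Barber et al. [1] | no | $K_r$ | local weight changes | $n/(10^4r^{3/2})$ |
| Montgomery [10] | no | $K_r$ | larger near-cliques | $n/(100r)$ |
| Bowditch and Dukes [3] | yes | $K_3$ | linear perturbation | about $n/25$ |
| Montgomery [9] | yes | $K_r$ | local weight changes | $n/(10^6r^3)$ |
| **This work** | yes | $K_r$ | residual correction | $n/(1000r)$ |

### 1.1 ORTHOGONAL LATIN SQUARES: MOTIVATION

**Example 1.1 (Completing a partly fixed design).** Consider $t$ partial Latin squares of order $n$ with the same filled cells. They are *mutually orthogonal* if superimposing any two of them repeats no ordered pair of symbols.

Put $r=t+2$, and take as classes the rows, the columns and the $t$ symbol sets. The filled cells become edge-disjoint $r$-cliques of the complete $r$-partite graph. Suppose that each row, each column and each symbol of each square is used at most $z$ times. Then the uncovered edges form a divisible graph of deficiency at most $z$. Its $K_r$-decompositions are exactly the completions to $t$ mutually orthogonal Latin squares.

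### 1.2 RELATED WORK

**Non-partite setting:** Montgomery [10], improving on [1], obtained the correct order $n/r$. His argument passes through nearly complete subgraphs on more than $2r$ vertices, which an $r$-partite graph does not contain.

**Partite setting:** The case $r=3$ goes back to Daykin and Häggkvist [5]. Bowditch and Dukes [3] treated its fractional version by perturbing a linear system in the infinity norm, and their constant for triangles is better than ours. For general $r$, the closest result is Montgomery's bound $n/(10^6r^3)$ [9]. The passage from fractional to exact decompositions is due to [2], and we use it as a black box.

**Inductive robust PCA:** Niranjan, Rajkumar and Tulabandhula [12], building on [11], separate a bilinear form in incoherent features from a corruption that is sparse in every row and column. In their analysis, such a corruption becomes small in every entry after passing through the features. Correcting the residual therefore reduces an infinity-norm potential. We use the same corruption model and prove a similar estimate, although we do not invoke their theorem. Here the spreading comes from averaging over a random partial clique, and the bilinear form is a covariance bound.

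**Other borrowed ideas:** Lemma 3.1 is a weighted, sequential form of Dobrushin-type estimates; compare Föllmer [6] and the martingale approach of [4]. Realizing prescribed pair correlations by perturbation is a known approach for dilute point processes [7, 8]. We also use the uniqueness of matrix scaling [13], whose short proof we include.

### 1.3 OUR CONTRIBUTIONS

1. *Assumptions (Section 2.2):* We solve a more general problem, that of gluing prescribed pairwise distributions along any graph of maximum degree $\Delta$. Weights and unequal class sizes are allowed.
2. *Algorithm (Section 2.4):* We build a random clique one vertex at a time, with a clipped additive correction at each step.
3. *Guarantees (Sections 3.2–3.4):* Gluing is possible at corruption rate $1/(1000\Delta)$. This improves the partite decomposition bound from order $n/r^3$ to the optimal order $n/r$.

## 2 PROBLEM SETUP

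### 2.1 NOTATION AND PRELIMINARIES

Let $H$ be a graph on $\{1,\dots,r\}$ with maximum degree $\Delta\ge1$, and fix
$$\varepsilon=\frac1{1000\Delta}.$$
Let $V_1,\dots,V_r$ be disjoint finite sets, called classes. We write $V_I=\bigcup_{i\in I}V_i$, and similarly $V_{<k}$ and $V_{>k}$. Let $\pi$ be a positive function that sums to one on each class, and put $\Pi=\operatorname{diag}(\pi)$.

For each edge $ij$ of $H$ we are given a distribution $M_{ij}$ on $V_i\times V_j$, with $M_{ji}=M_{ij}^\top$. We seek a random tuple $(X_1,\dots,X_r)$ in which each such pair $(X_i,X_j)$ has law $M_{ij}$.

Matrices are indexed by unions of classes, so they split into blocks $V_i\times V_j$. Absolute values and inequalities between matrices are entry-wise. Let $\|P\|_\infty=\max_{x,y}|P(x,y)|$. Define the *row–column norm*
$$\|P\|_{rc}=\max_{i,j}\ \max\Big\{\max_{x\in V_i}\sum_{y\in V_j}|P(x,y)|\pi(y),\ \ \max_{y\in V_j}\sum_{x\in V_i}\pi(x)|P(x,y)|\Big\}.$$
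It is invariant under transposition and is at most $\|P\|_\infty$.

A matrix is *$H$-supported* if it vanishes on every block $V_i\times V_j$ for which $ij$ is not an edge of $H$. If $P$ or $Q$ is $H$-supported, then each block of $P\Pi Q$ is a sum of at most $\Delta$ products of blocks. Therefore
$$\|P\Pi Q\|_{rc}\le\Delta\|P\|_{rc}\|Q\|_{rc},\qquad \|P\Pi Q\|_\infty\le\Delta\|P\|_{rc}\|Q\|_\infty.\tag{2}$$

We identify a tuple with the set of its entries. A *partial transversal* is a set with at most one element in each class. For a vector $b\ge0$, a function $f$ is *$b$-Lipschitz* if
$$|f(X)-f(X')|\le\sum_{v\in X\triangle X'}b(v)$$
throughout its domain, where $\triangle$ denotes symmetric difference.

### 2.2 ASSUMPTIONS

1. *Feasibility:* The two marginals of each $M_{ij}$ are given by $\pi$.
2. *Masked product form:* There are a symmetric matrix $A$ with entries in $[0,1]$ and positive functions $a_{ij}$ on $V_i$ such that
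$$M_{ij}(x,y)=A(x,y)\,a_{ij}(x)\,a_{ji}(y).$$
We set $A=1$ on the blocks that do not correspond to edges of $H$.
3. *Row and column sparsity:* The corruption $S(x,y)=1-A(x,y)$ satisfies $\|S\|_{rc}\le\varepsilon$.

Assumption 1 is necessary, and for graphs it amounts to divisibility. The matrix $S$ is $H$-supported, and its support may be chosen adversarially.

### 2.3 DELETION RATE

A standard example shows that the order $n/r$ cannot be improved. Let $n=(r-1)q$. Color each class with $r-1$ colors, using each color $q$ times, and delete all edges between vertices of equal color. The resulting graph is divisible and has deficiency $n/(r-1)$. It has edges, but no $r$-clique.

The same example applies to Latin squares. If $q\ge r$ is prime, then there are $r-2$ mutually orthogonal Latin squares of order $q$. Placing $r-1$ copies of them along the diagonal, on disjoint symbol sets, leaves exactly this graph uncovered.

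### 2.4 ALGORITHM

Suppose that the law of $X=(X_1,\dots,X_{k-1})$ has been constructed. Let $I$ be the set of neighbors of $k$ in $H$ that are smaller than $k$. The next step has two parameters:

- a matrix $\Theta$ on $V_{<k}\times V_k$ that vanishes outside $V_I\times V_k$ and satisfies $\|\Theta\|_\infty\le1/4$ and $\|\Theta\|_{rc}\le\varepsilon$;
- a probability vector $\lambda$ on $V_k$ with $\lambda\le1.1\pi$.

These pairs $(\Theta,\lambda)$ form a nonempty compact convex set $\mathcal K$.

Let $\operatorname{clip}(s)$ be the point of $[-1/2,1/2]$ nearest to $s$. For a partial transversal $Y\subseteq V_{<k}$ and $y\in V_k$, define
$$\chi_y(Y)=\prod_{v\in Y}A(v,y),\qquad \phi_y(Y)=1+\operatorname{clip}\Big(\sum_{v\in Y}\Theta(v,y)\Big),$$
$$w_y(Y)=\chi_y(Y)\phi_y(Y),\qquad Z(Y)=\sum_{y\in V_k}\lambda(y)w_y(Y).$$
The next vertex is drawn from
$$p_k(y\mid X)=\frac{\lambda(y)w_y(X)}{Z(X)}.\tag{3}$$
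The factor $\chi$ avoids deleted edges, and $\phi$ corrects the resulting bias. Clipping keeps the weights bounded and nonnegative even when many corrections have the same sign.

We now describe how the parameters are chosen. For $i\in I$ and $x\in V_i$, write $X^i=X\setminus\{X_i\}$ and $\mathbb E_x=\mathbb E[\,\cdot\mid X_i=x]$. Put
$$u(y)=\mathbb E\frac{w_y(X)}{Z(X)},\qquad T(x,y)=\mathbb E_x\frac{\chi_y(X^i)\phi_y(X)}{Z(X)},$$
$$\alpha(x)=\mathbb E_x\frac1{Z(X)},\qquad \tau_i(y)=\frac{\mathbb E[w_y(X^i)/Z(X^i)]}{\mathbb E[1/Z(X^i)]}.$$
The *correction map* sends $(\Theta,\lambda)$ to $(\Theta',\lambda')$, where
$$\Theta'(x,y)=\Theta(x,y)+\tau_i(y)-\frac{T(x,y)}{\alpha(x)},\qquad \lambda'(y)=\frac{\pi(y)/u(y)}{\sum_{y'\in V_k}\pi(y')/u(y')},\tag{4}$$
and $\Theta'=0$ outside $V_I\times V_k$.

> **Algorithm 1: Gluing by clipped residual correction**
>
> **Input:** $H$, $\pi$ and $A$.
>
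> For $k=1,\dots,r$:
> 1. Form the map (4) from the law defined by $p_1,\dots,p_{k-1}$.
> 2. Choose a fixed point $(\Theta,\lambda)\in\mathcal K$.
> 3. Define $p_k$ by (3).
>
> **Output:** The transition probabilities $p_1,\dots,p_r$.

When $I$ is empty, and in particular when $k=1$, this gives $p_k=\pi$.

### 2.5 COMPUTATIONAL COMPLEXITY

For classes of size at most $n$, the output is described by $O(r\Delta n^2)$ real numbers. Given these, one sample costs $O(r\Delta n)$ arithmetic operations. The fixed points come from Brouwer's theorem, and we claim no running time for finding them. For fixed $r$, a solution of (1) can be found in polynomial time by linear programming.

## 3 ANALYSIS

### 3.1 PROOF OUTLINE

The choice $X_i=x$ affects the chance that $X_k=y$ in two ways. It acts directly, through $A(x,y)$ and $\Theta(x,y)$. It also acts indirectly, by changing the law of the other chosen vertices.

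We bound the indirect effect by a product $W\Pi B$. Both $W$ and $B$ have row–column norm $O(\varepsilon)$, and $B$ has bounded entries. By (2), the product has entries $O(\Delta\varepsilon)$ and row–column norm $O(\Delta\varepsilon^2)$. It is therefore small enough to be cancelled by an admissible $\Theta$.

The induction maintains the following property. Transition probabilities $p_1,\dots,p_k$, defined for all prefixes including those of probability zero, are *tame* if
$$p_j(y\mid Y)\le2\pi(y),\qquad |p_j(y\mid Y)-p_j(y\mid Y')|\le\pi(y)\sum_{v\in Y\triangle Y'}Q(v,y)\tag{5}$$
for all $j\le k$. Here $Q\ge0$ is a single $H$-supported matrix with $\|Q\|_{rc}\le8\varepsilon$ that vanishes on $V_i\times V_j$ unless $i<j$.

### 3.2 GENERAL WEIGHTED CASE

**Theorem 3.1 (Weighted case: exact gluing).** *Under Assumptions 1–3, every step of Algorithm 1 has a fixed point. Under the resulting law, $(X_i,X_j)$ has distribution $M_{ij}$ for every edge $ij$ of $H$.*

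**Remark 3.1.** The tolerated corruption depends on neither the number of classes nor their sizes. The law is also well spread: by (5), a tuple $(x_1,\dots,x_r)$ has probability at most $2^r\prod_i\pi(x_i)$.

*Proof.* We use induction on $k$ and the three lemmas below. Suppose that $p_1,\dots,p_{k-1}$ are tame, that each $X_j$ with $j<k$ has law $\pi$, and that all prescribed pairs among these coordinates have the correct law. This is vacuous for $k=1$.

By Lemma 3.3, the correction map is a continuous map from $\mathcal K$ to itself. Brouwer's theorem gives a fixed point. By Lemma 3.2, appending the corresponding $p_k$ preserves tameness. It does not change the law of the earlier coordinates.

At the fixed point, $\lambda>0$, and $\Pr(X_k=y)=\lambda(y)u(y)$ is proportional to $\pi(y)$. So $X_k$ has law $\pi$.

Now let $i\in I$ and $x\in V_i$. The equation $\Theta'=\Theta$ gives $T(x,y)=\alpha(x)\tau_i(y)$. Hence the law $P$ of $(X_i,X_k)$ is
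$$P(x,y)=\pi(x)\lambda(y)A(x,y)T(x,y)=A(x,y)\cdot\pi(x)\alpha(x)\cdot\lambda(y)\tau_i(y).$$
The factors $\alpha$ and $\tau_i$ are positive by Lemma 3.3. By Assumption 2, $P$ and $M_{ik}$ therefore have the same support. On that support, $\log(P/M_{ik})$ is a function of $x$ plus a function of $y$. The two laws have the same marginals, so summing over the support gives
$$\sum_{x,y}\big(P(x,y)-M_{ik}(x,y)\big)\log\frac{P(x,y)}{M_{ik}(x,y)}=0.$$
Each summand is nonnegative, and vanishes only when the two probabilities agree. Thus $P=M_{ik}$. ∎

**Lemma 3.1 (Weak dependence due to tameness).** *Let $X=(X_1,\dots,X_\ell)$ have tame transition probabilities, and let every $X_j$ have law $\pi$.*

*(a) For $j\ne i$, $v\in V_j$ and $x\in V_i$, we have $\Pr(X_j=v\mid X_i=x)\le2\pi(v)$.*

*(b) There is a matrix $W\ge0$ with $\|W\|_{rc}\le100\varepsilon$ and the following property. If $f$ is $b$-Lipschitz on $V_1\times\dots\times V_\ell$ and $b$ vanishes on $V_i$, then*
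$$\big|\mathbb E[f\mid X_i=x]-\mathbb Ef\big|\le(W\Pi b)(x)\qquad\text{for all }x\in V_i.$$

*Proof.* Applying the first bound in (5) to the later of the two coordinates gives $\Pr(X_i=x,X_j=v)\le2\pi(x)\pi(v)$. This proves (a).

For (b), all vectors and matrices are indexed by $V_1\cup\dots\cup V_\ell$. Put
$$N=\sum_{s\ge0}(Q\Pi)^sQ,\qquad \hat b=b+N\Pi b.$$
The sum is finite because $Q$ is strictly block triangular. Note that $\hat b=b+Q\Pi\hat b$.

*Step 1: conditional expectations.* For a prefix $Y$ of length $j$, let $f_j(Y)$ be the expectation of $f$ when the process is continued from $Y$. We claim that $f_j$ is $b_j$-Lipschitz, where
$$b_j(v)=b(v)+\sum_{y\in V_{>j}}Q(v,y)\pi(y)\hat b(y).$$
This holds for $j=\ell$. Assume it for some $j\ge1$, and observe that $b_j=\hat b$ on $V_j$.

Fix a prefix $Y$ of length $j-1$. The intervals with center $f_j(Y,y)$ and radius $\hat b(y)$, for $y\in V_j$, intersect pairwise. They therefore have a common point $c(Y)$, so
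$$|f_j(Y,y)-c(Y)|\le\hat b(y)\qquad(y\in V_j).\tag{6}$$
Since transition probabilities sum to one,
$$\begin{aligned}f_{j-1}(Y)-f_{j-1}(Y')={}&\sum_yp_j(y\mid Y)\big(f_j(Y,y)-f_j(Y',y)\big)\\&+\sum_y\big(p_j(y\mid Y)-p_j(y\mid Y')\big)\big(f_j(Y',y)-c(Y')\big).\end{aligned}$$
By (5) and (6), the absolute value of this difference is at most
$$\sum_{v\in Y\triangle Y'}\Big(b_j(v)+\sum_{y\in V_j}Q(v,y)\pi(y)\hat b(y)\Big)=\sum_{v\in Y\triangle Y'}b_{j-1}(v).$$
This proves the claim, and hence (6), for every $j$.

*Step 2: a bilinear covariance bound.* Let $g$ be $a$-Lipschitz, and define $g_j$ and $\hat a$ in the same way. Orthogonality of martingale differences gives
$$\operatorname{Cov}(g,f)=\sum_j\mathbb E\,\operatorname{Cov}(g_j,f_j\mid X_1,\dots,X_{j-1}).$$
Center both functions as in (6), and use $p_j\le2\pi$. The $j$th conditional covariance then has absolute value at most
$$2\sum_{y\in V_j}\pi(y)\hat a(y)\hat b(y)+4\Big(\sum_{y\in V_j}\pi(y)\hat a(y)\Big)\Big(\sum_{y\in V_j}\pi(y)\hat b(y)\Big).$$
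Let $J$ be the block diagonal matrix with all-ones diagonal blocks, and put $D=2\,\mathrm{Id}+4J\Pi$. Summing over $j$ yields
$$|\operatorname{Cov}(g,f)|\le\hat a^\top\Pi D\,\hat b.\tag{7}$$

*Step 3: conditioning on one vertex.* Take $g=\mathbf 1\{X_i=x\}/\pi(x)$ and $a=\Pi^{-1}e_x$, where $e_x$ is the coordinate vector of $x$. Then $\operatorname{Cov}(g,f)=\mathbb E[f\mid X_i=x]-\mathbb Ef$. Since $\Pi D=D^\top\Pi$, the right side of (7) equals
$$e_x^\top(\mathrm{Id}+N^\top\Pi)\,D\,(\mathrm{Id}+N\Pi)\,b=(Db)(x)+(W\Pi b)(x),$$
where
$$W=DN+(DN)^\top+N^\top\Pi DN.$$
The term $(Db)(x)$ is zero, because $D$ is block diagonal and $b$ vanishes on $V_i$.

It remains to bound $W$. We have $\Delta\|Q\|_{rc}\le0.008$. By (2),
$$\|N\|_{rc}\le\frac{8\varepsilon}{0.992},\qquad \|DN\|_{rc}\le6\|N\|_{rc}\le49\varepsilon.$$
Also $N^\top\Pi=\sum_{s\ge1}(Q^\top\Pi)^s$, so (2) gives
$$\|N^\top\Pi DN\|_{rc}\le\frac{0.008}{0.992}\cdot49\varepsilon\le\varepsilon.$$
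Thus $\|W\|_{rc}\le99\varepsilon$. ∎

**Lemma 3.2 (Preservation of tameness due to clipping).** *Let $(\Theta,\lambda)\in\mathcal K$. On $V_I\times V_k$, define*
$$F(v,y)=\tfrac32S(v,y)+|\Theta(v,y)|,\qquad B(v,y)=1.003\,F(v,y)+4.2\,\varepsilon,$$
*and set both to zero on the rest of $V_{<k}\times V_k$. Then*
$$\|F\|_{rc}\le2.5\varepsilon,\qquad\|B\|_{rc}\le7\varepsilon,\qquad\|B\|_\infty\le2.$$
*Moreover, the following hold on partial transversals of $V_{<k}$.*

*(a) $0\le w_y\le3/2$ and $|w_y(Y)-1|\le\sum_{v\in Y}F(v,y)$.*

*(b) $1/1.003\le Z\le1.003$ and $|1/Z(Y)-1/Z(Y')|\le2.8\,\varepsilon\,|(Y\triangle Y')\cap V_I|$.*

*(c) For every constant $\tau\in[0,3/2]$, the function $(w_y-\tau)/Z$ is $B(\cdot,y)$-Lipschitz.*

*Consequently, appending (3) to a tame sequence gives a tame sequence.*

*Proof.* The norm bounds follow from Assumption 3 and the definition of $\mathcal K$, using $\|F\|_\infty\le7/4$ and $\varepsilon\le0.001$.

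The function $\chi_y$ takes values in $[0,1]$ and is $S(\cdot,y)$-Lipschitz. The function $\phi_y$ takes values in $[1/2,3/2]$ and is $|\Theta(\cdot,y)|$-Lipschitz. Hence $w_y$ is $F(\cdot,y)$-Lipschitz. Since $w_y(\emptyset)=1$, part (a) follows.

Averaging over $y$ with $\lambda\le1.1\pi$ gives
$$|Z(Y)-Z(Y')|\le2.75\,\varepsilon\,|(Y\triangle Y')\cap V_I|.$$
As $Z(\emptyset)=1$ and $|I|\le\Delta$, we obtain $|Z-1|\le0.00275$. Part (b) follows, since $2.75\cdot1.003^2<2.8$.

For (c), use $|w_y-\tau|\le3/2$ to get
$$\Big|\frac{w_y(Y)-\tau}{Z(Y)}-\frac{w_y(Y')-\tau}{Z(Y')}\Big|\le1.003\,|w_y(Y)-w_y(Y')|+\frac32\Big|\frac1{Z(Y)}-\frac1{Z(Y')}\Big|.$$
The right side is at most $\sum_{v\in Y\triangle Y'}B(v,y)$.

Finally, $p_k(y\mid Y)\le1.1\cdot1.5\cdot1.003\,\pi(y)\le2\pi(y)$. By (c) with $\tau=0$, the second condition in (5) holds when the new columns of $Q$ are $1.1B$. These columns are $H$-supported and have row–column norm at most $7.7\varepsilon$. ∎

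**Lemma 3.3 (Residual control due to row and column sparsity).** *Suppose that $p_1,\dots,p_{k-1}$ are tame and that each $X_j$ with $j<k$ has law $\pi$. Then $u$, $\alpha$ and $\tau_i$ are positive throughout $\mathcal K$, and (4) is a continuous map from $\mathcal K$ to itself.*

*Proof.* Lemma 3.2(a) gives
$$\mathbb E|w_y(X)-1|\le2.5\Delta\varepsilon=0.0025,$$
and the same bound holds with $X^i$ in place of $X$. Together with Lemma 3.2(b), this yields
$$0.99\le u(y)\le1.01,\qquad|\tau_i(y)-1|\le0.003,\qquad\alpha(x)\ge1/1.003.\tag{8}$$
All denominators in (4) are thus bounded away from zero, so the map is continuous. Also, $\lambda'$ is a probability vector with $\lambda'\le(1.01/0.99)\pi\le1.1\pi$.

To bound $\Theta'$, fix $i\in I$, $x\in V_i$ and $y\in V_k$. Abbreviate $\theta=\Theta(x,y)$ and $\tau=\tau_i(y)$. By (4),
$$\alpha(x)\Theta'(x,y)=\mathbb E_x\frac{\theta+\tau-\chi_y(X^i)\phi_y(X)}{Z(X)}=R_1+R_2-L,\tag{9}$$
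where
$$R_1=\mathbb E_x\frac{\theta-\chi_y(X^i)\big(\phi_y(X)-\phi_y(X^i)\big)}{Z(X)},$$
$$R_2=\mathbb E_x\Big[\big(\tau-w_y(X^i)\big)\Big(\frac1{Z(X)}-\frac1{Z(X^i)}\Big)\Big],$$
$$L=\mathbb E_x\frac{w_y(X^i)-\tau}{Z(X^i)}.$$

*The direct term $R_1$.* Given $X_i=x$, we can write $\phi_y(X)-\phi_y(X^i)=\kappa\theta$ with $\kappa\in[0,1]$, because clipping is monotone and 1-Lipschitz. Since $|\theta|\le1/4$, we may take $\kappa=1$ whenever $\sum_{v\in X^i}|\Theta(v,y)|\le1/4$. Hence
$$0\le1-\chi_y(X^i)\kappa\le\big(1-\chi_y(X^i)\big)+(1-\kappa)\le\sum_{v\in X^i}\big(S(v,y)+4|\Theta(v,y)|\big).$$
By Lemma 3.1(a), the last sum has conditional expectation at most $2\cdot5\varepsilon\Delta=0.01$. Therefore
$$|R_1|\le0.011\,|\theta|.\tag{10}$$

*The normalization term $R_2$.* Lemmas 3.1(a) and 3.2(a) give $\mathbb E_x|w_y(X^i)-1|\le0.005$. By (8) and Lemma 3.2(b),
$$|R_2|\le0.008\cdot2.8\,\varepsilon\le0.023\,\varepsilon.\tag{11}$$

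*The indirect term $L$.* The function $f(X)=(w_y(X^i)-\tau)/Z(X^i)$ has mean zero by the definition of $\tau_i$. It does not depend on $X_i$. By Lemma 3.2(c), it is therefore $b$-Lipschitz, where $b$ is $B(\cdot,y)$ with its entries on $V_i$ replaced by zero. Lemma 3.1(b) and $W\ge0$ give
$$|L|\le(W\Pi B)(x,y).\tag{12}$$
Since $B$ is $H$-supported, (2) gives
$$\|W\Pi B\|_{rc}\le\Delta\cdot100\varepsilon\cdot7\varepsilon=0.7\varepsilon,\qquad\|W\Pi B\|_\infty\le\Delta\cdot100\varepsilon\cdot2=0.2.$$

Combining (8)–(12), we conclude that
$$\|\Theta'\|_{rc}\le1.003\,(0.011+0.023+0.7)\,\varepsilon<\varepsilon,$$
$$\|\Theta'\|_\infty\le1.003\,(0.011/4+0.023\,\varepsilon+0.2)<1/4.$$
Thus $(\Theta',\lambda')\in\mathcal K$. ∎

### 3.3 FRACTIONAL CASE

**Theorem 3.2 (Fractional case: optimal order of deficiency).** *Let $r\ge3$ and $n\ge1$. Every divisible $r$-partite graph with classes of size $n$ and deficiency $z\le n/(1000r-999)$ has a fractional $K_r$-decomposition.*

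*Proof.* The number of edges between $V_i$ and $V_j$ equals both $\sum_{x\in V_i}d(x)$ and $\sum_{y\in V_j}d(y)$. It therefore has the same value $m\ge n(n-z)$ for all $i\ne j$.

Take $H=K_r$, so that $\Delta=r-1$. Between distinct classes, let $A$ be the adjacency matrix of the graph. Put $M_{ij}(x,y)=A(x,y)/m$ and $\pi(x)=d(x)/m>0$. Assumptions 1 and 2 hold. Since $\pi\le1/(n-z)$,
$$\|S\|_{rc}\le\frac z{n-z}\le\frac1{1000(r-1)},$$
which is Assumption 3.

Theorem 3.1 gives a random tuple $X$ in which every pair $(X_i,X_j)$ is a uniformly random edge between $V_i$ and $V_j$. In particular, $X$ is almost surely a clique, and it contains any given edge with probability $1/m$. The weights $\omega(K)=m\Pr(X=K)$ satisfy (1). ∎

### 3.4 EXACT CASE

Let $\delta_r^*$ be the infimum of all $\delta$ such that every divisible $r$-partite graph with classes of equal size $n$ and $\min_xd(x)\ge\delta n$ has a fractional $K_r$-decomposition. We use the following published result.

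**Transfer theorem (Barber, Kühn, Lo, Osthus and Taylor [2]).** *For every $r\ge3$ and $\eta>0$ there is an $n_0$ with the following property. Every divisible $r$-partite graph with classes of size $n\ge n_0$ and*
$$\min_xd(x)\ge\Big(\max\Big\{\delta_r^*,\,1-\frac1{r+1}\Big\}+\eta\Big)n$$
*has a $K_r$-decomposition.*

**Theorem 3.3 (Exact case: decomposition and completion).**

*(a) For every $r\ge3$ and all sufficiently large $n$, every divisible $r$-partite graph with classes of size $n$ and deficiency at most $n/(1000r)$ has a $K_r$-decomposition.*

*(b) Let $t\ge1$, and let $n$ be sufficiently large in terms of $t$. Suppose that $t$ mutually orthogonal partial Latin squares of order $n$ have the same filled cells. If each row, each column and each symbol of each square is used at most $n/(1000(t+2))$ times, then they can be completed to $t$ mutually orthogonal Latin squares.*

*Both bounds are optimal up to an absolute constant factor.*

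*Proof.* Theorem 3.2 gives $\delta_r^*\le1-1/(1000r-999)$, and this bound also exceeds $1-1/(r+1)$. For (a), apply the transfer theorem with
$$\eta=\frac1{1000r-999}-\frac1{1000r}>0.$$
Part (b) follows from (a) and Example 1.1 with $r=t+2$. By Section 2.3, the two statements fail for infinitely many $n$ if their bounds are replaced by $n/(r-1)$ and $n/(t+1)$, respectively. ∎

## 4 CONCLUSION

The minimum degree threshold for $K_r$-decompositions of balanced $r$-partite graphs is $1-\Theta(1/r)$, in both the fractional and the exact sense. The proof rests on one estimate: a corruption that is sparse in rows and columns has an indirect effect smaller by a factor $O(\Delta\varepsilon)$, both entry-wise and along rows and columns. Three questions are not answered here.

1. What is the best constant? We have not optimized the value $1000$, and our argument does not reach the bound $n/(r+1)$ proposed in [2].
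2. Can the fixed points in Algorithm 1 be approximated in time polynomial in both $r$ and $n$?
3. Does the method extend to marginals on three or more coordinates, and hence to orthogonal arrays of higher strength? This appears to need a higher-order form of Lemma 3.1.
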